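# A sharp bound on the order of global integral action for port-Hamiltonian systems with bounded unmatched disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many controller states are needed to reject disturbances globally in port-Hamiltonian (pH) systems with $m$ inputs and measured state. The matched disturbance has a known bound. The unmatched disturbance depends on a constant parameter that lies in a known compact set and is determined by the state and the unactuated velocity, as any constant additive disturbance is. Suppose that a smooth static feedback with access to the disturbances achieves regulation, with global asymptotic and local exponential stability. We prove that a smooth controller with $m+1$ states then does the same without this access, whatever the dimension of the plant and the number of parameters. The bound is sharp: for every $m$, some pH plant satisfies these hypotheses and admits no such controller with $m$ states. The upper bound is an existence result obtained by convex integration.

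## I. Introduction

Port-Hamiltonian models describe a physical system through its energy, interconnection and dissipation. Energy-shaping control uses this description to stabilise a chosen equilibrium [2]. An unknown load moves or destroys that equilibrium, and the usual remedy is to add an integral action controller (IAC).

For linear systems the remedy is well understood. If $m$ outputs can be robustly regulated with $m$ inputs, then state feedback and $m$ integrators suffice, however many constant disturbances there are [9], [10]. Ferguson, Donaire, Ortega and Middleton [1] posed a corresponding problem for pH systems: find an IAC with $m$ states that rejects matched and unmatched disturbances and yields a pH closed loop. They solved it for unmatched disturbances that act as a linear shift of the Hamiltonian in the actuated coordinates.

This leaves two questions. Which disturbances can be rejected without that structure? Are $m$ states still enough?

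We answer both for disturbances with known bounds whose unmatched parameter is determined by the state and the unactuated velocity. Stability is required to be global and locally exponential. In this setting, a smooth IAC exists if and only if a smooth controller that measures the disturbances exists. If the latter is static, as energy-shaping laws are, then $m+1$ states suffice and $m$ states in general do not.

Section II formulates the problem, and Section III compares it with earlier work. Section IV introduces the controller. Section V contains the main results. Mechanical systems are treated in Section VI, the examples that prove sharpness are given in Section VII, and Section VIII concludes.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\|w\|_Q^2=w^\top Qw$. Gradients are written $\nabla$ and Jacobians $D$. Maps are $C^\infty$ unless stated otherwise. GAS and LES stand for globally asymptotically stable and locally exponentially stable.

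## II. Problem formulation

### A. Perturbed system model

Following [1], consider
$$
\begin{bmatrix}\dot x_a\\ \dot x_u\end{bmatrix}=[J(x)-R(x)]\nabla\mathcal H+\begin{bmatrix}u-d_a(x)\\-d_u(x,\theta)\end{bmatrix},\tag{1}
$$
where $x_a,u\in\mathbb R^m$, $x_u\in\mathbb R^s$, $n=m+s$, $J=-J^\top$ and $R=R^\top\ge0$. The state $x$ is measured. The output to be regulated is $h(x)$, for instance the non-passive output $y_u=\nabla_{x_u}\mathcal H$.

The unknown pair $(d_a,\theta)$ is *admissible* if $\theta$ is a constant in a known compact set $\Theta\subset\mathbb R^{n_\theta}$ and $|d_a|+|Dd_a|$ is bounded by a known continuous function of $x$. The set and the bound may be arbitrarily large.

We abbreviate (1) as
$$
\dot x_a=u+b(x),\qquad \dot x_u=f(x,\theta),\tag{2}
$$
where $b$ includes $d_a$. Our constructions use only the form (2).

An equilibrium is called *regulating* if it is GAS and LES and satisfies $h(x)=0$.

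### B. Assumptions

**Assumption 1.** There is a map $\vartheta:\mathbb R^n\times\mathbb R^s\to\mathbb R^{n_\theta}$ such that $\vartheta(x,f(x,\theta))=\theta$ for all $x$ and all $\theta\in\Theta$.

**Assumption 2.** There is a map $k:\mathbb R^n\times\mathbb R^{n_\theta}\to\mathbb R^m$ such that, for each $\theta\in\Theta$, the system
$$
\dot x_a=k(x,\theta),\qquad\dot x_u=f(x,\theta)\tag{3}
$$
has a regulating equilibrium $\bar x(\theta)$.

**R1.** Assumption 1 holds whenever $d_u=P(x)\theta$ with $P(x)$ of full column rank. This covers every constant additive disturbance. It also covers the unmatched disturbances of [1] when $J_{au}+R_{au}$, the sum of the upper right blocks of $J$ and $R$, has full row rank.

**R2.** Assumption 2 says that the static law $u=k-b$ would solve the problem if the disturbances were measured. No convexity, minimum phase or growth condition is imposed.

### C. Problem statement

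Find an *IAC of order $r$*,
$$
u=\hat u(x,x_c),\qquad \dot x_c=F(x,x_c),\qquad x_c\in\mathbb R^r,\tag{4}
$$
such that the closed loop has a regulating equilibrium for every admissible disturbance. The controllers sought in [1] have $r=m$ and $F$ independent of $x_c$.

## III. Previous work and contributions of the paper

### A. Integral action for pH systems

The designs in [3], [4] use a change of coordinates obtained from a nonlinear algebraic equation. In [5], [1] this is replaced by a cross term in the closed-loop energy, which in [1] is a function of $x_a-x_c$. The unmatched disturbance in [1] must equal $(J_{au}+R_{au})^\top\bar d_u$ with $\bar d_u$ constant. Later papers treat matched disturbances with uncertain damping [6] or more general plants [7], and mechanical systems with classes of unmatched disturbances [8].

### B. Integral action for general nonlinear systems

Forwarding gives regulation under sufficiently small perturbations [11]. Large constant disturbances are handled under contraction conditions in [12], and for exponentially stable plants with a suitable steady-state map in [13].

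### C. Disturbance estimation and velocity feedback

Observers and identifiers reconstruct the disturbance, so their order grows with its dimension [14]–[17]. The velocity algorithm of gain scheduling [18] feeds back filtered derivatives of measured signals. Our controller borrows the cross term from [1], saturated high-gain estimation from [15], and velocity feedback from [18].

### D. Contributions of the paper

**C1.** Compared with Subsections A and B, structural conditions are replaced by a necessary and sufficient one. The price is Assumption 1, known bounds on the disturbances and local exponential stability, none of which [1] requires.

**C2.** Compared with Subsection C, the order under Assumptions 1 and 2 is $m+1$, independently of $n$ and $n_\theta$.

**C3.** This order cannot be lowered in general. In particular, the $m$-state format of [1] does not extend to all constant unmatched disturbances that can be rejected.

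## IV. New closed-loop port-Hamiltonian structure

We replace the cross term $x_a-x_c$ by $Z(x)-x_c$, where $Z$ may have more than $m$ components. The analysis uses a standard converse Lyapunov construction.

**Lemma 1.** Suppose that $\dot x=X(x,\theta)$ has a GAS and LES equilibrium $\bar x(\theta)$ for each $\theta\in\Theta$, and put $\tilde x=x-\bar x(\theta)$. Then $\bar x$ is continuous, and there are a function $V(x,\theta)$ and a continuous $L(x)\ge1$ such that
$$
V\ge\tfrac23|\tilde x|^3,\qquad \nabla^\top V\,X\le-|\tilde x|^2,\qquad |\nabla V|+|X|\le L|\tilde x|.
$$
The function $V$ and all its $x$-derivatives are jointly continuous. It vanishes at $\bar x$ and has a positive definite Hessian there.

*Proof.* Continuity of $\bar x$ follows from the implicit function theorem and uniqueness of the equilibrium. Integrating along the solution that starts at $x$, set
$$
V=\int_0^\infty|\tilde x(t)|^2\,(1+|\dot x(t)|^2)\,dt.
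$$
By GAS and LES, $\tilde x(t)$ and its derivatives with respect to the initial state decay exponentially, locally uniformly in $(x,\theta)$. This gives the regularity of $V$.

The first inequality follows from $1+|\dot x|^2\ge2|\dot x|$, and the second is immediate. The third holds because $\nabla V$ and $X$ vanish at $\bar x$ and $\Theta$ is compact. Finally, the Hessian solves a strict Lyapunov equation for the Hurwitz linearisation. ∎

### A. New closed-loop pH dynamics

Let $Z:\mathbb R^n\to\mathbb R^r$ and $C:\mathbb R^n\to\mathbb R^{m\times r}$. Write
$$
A=D_{x_a}Z,\qquad B=D_{x_u}Z,\qquad \Pi=I-AC,
$$
and suppose that $CA=I$, so that $\Pi A=0$. Let $\Gamma:\mathbb R^n\times\mathbb R^r\to\mathbb R^m$ be such that $|D_w\Gamma(x,w)|$ is bounded by a continuous function of $x$. Fix a smooth, bounded and globally Lipschitz map $\operatorname{sat}:\mathbb R^m\to\mathbb R^m$ that is the identity on the unit ball.

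**Proposition 1.** Suppose that the reduced system
$$
\dot x_a=-CBf+\Gamma(x,\Pi Bf),\qquad \dot x_u=f\tag{5}
$$
has a regulating equilibrium $\bar x(\theta)$ for each $\theta\in\Theta$. Then there are positive functions $\sigma(x)$ and $\gamma(x)$ such that the IAC
$$
\begin{aligned}
w&=\gamma^{-2}\,[Z(x)-x_c],\\
u&=-\sigma\operatorname{sat}(Cw/\sigma),\\
\dot x_c&=w+A\,[u+\Gamma(x,\Pi w)]
\end{aligned}\tag{6}
$$
has the following properties for every admissible disturbance.

(i) The closed loop has a regulating equilibrium with $x=\bar x(\theta)$.

(ii) The closed loop is an unperturbed pH system with positive definite damping matrix. Its Hamiltonian and its matrices depend on the disturbance.

*Proof.* Define
$$
\bar w(x)=Bf+A[b-\Gamma(x,\Pi Bf)],\qquad\tilde w=w-\bar w .
$$
Then $(x,\tilde w)$ are global coordinates and $\Pi\bar w=\Pi Bf$. Choose $\sigma>|C\bar w|$ for all admissible disturbances. If $X$ is the vector field of (5), substitution gives
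$$
\dot x=X+\operatorname{col}(u+C\bar w,0),\qquad \tfrac{d}{dt}(Z-x_c)=-\tilde w-A\Delta,
$$
where $\Delta=\Gamma(x,\Pi w)-\Gamma(x,\Pi\bar w)$. Hence $(\bar x,0)$ is an equilibrium, and
$$
\dot{\tilde w}=-\frac{\tilde w+A\Delta}{\gamma^2}-2\frac{\nabla^\top\gamma\,\dot x}{\gamma}(\bar w+\tilde w)-D\bar w\,\dot x.\tag{7}
$$

Take $V$ from Lemma 1 for (5). In this proof, $L\ge1$ denotes continuous functions of $x$ that depend neither on $\gamma$ nor on the disturbance. The saturation is bounded, and it is inactive at $w=\bar w$. Therefore
$$
|u+C\bar w|\le L|\tilde w|,\quad |\bar w|+|D\bar w|\le L,\quad |\dot x|\le L\min\{1,|\tilde x|+|\tilde w|\}.\tag{8}
$$

Choose a smooth $\Lambda(x)$ with $|A|\,|D_w\Gamma|\le\Lambda$, and put $Q=I+\Lambda^2\Pi^\top\Pi$. Since $QA=A$,
$$
\tilde w^\top Q(\tilde w+A\Delta)\ge\|\tilde w\|_Q^2-\Lambda|\tilde w|\,|\Pi\tilde w|\ge\tfrac12\|\tilde w\|_Q^2.
$$
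Set
$$
\mathcal H_{cl}=V+\tfrac12\|\tilde w\|_Q^2,\qquad \omega=\|\tilde w\|_Q/\gamma .
$$
We differentiate using (7) and (8). In the terms that are already quadratic in $\tilde w$ we use $|\dot x|\le L$, and in the others $|\dot x|\le L(|\tilde x|+|\tilde w|)$. This gives
$$
\dot{\mathcal H}_{cl}\le-|\tilde x|^2-\tfrac12\omega^2+(\gamma+|\nabla\gamma|)\,L\,(\gamma\omega^2+\omega|\tilde x|).
$$

Choose $\gamma>0$ with $\gamma+|\nabla\gamma|\le1/(4L)$. Such a function is obtained by summing a locally finite family of bump functions with small enough positive coefficients. Then $\gamma\le1/4$, and
$$
\dot{\mathcal H}_{cl}\le-\tfrac12|\tilde x|^2-\tfrac14\omega^2\le-\tfrac12|\tilde x|^2-|\tilde w|^2.\tag{9}
$$
The function $\mathcal H_{cl}$ is proper, and its only zero is a nondegenerate minimum. This proves (i).

For (ii) we use the familiar passage from a Lyapunov function to a pH form, cf. [7]. Let $Y$ be the closed-loop vector field and $g=\nabla\mathcal H_{cl}$. Away from the equilibrium, put
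$$
\mathcal F=|g|^{-2}\,[Yg^\top-gY^\top+(g^\top Y)I].
$$
Near the equilibrium, write $Y=\mathcal A\zeta$ and $g=\mathcal P\zeta$, where $\zeta=(\tilde x,\tilde w)$ and $\mathcal A,\mathcal P$ are smooth matrices, and put $\mathcal F=\mathcal A\mathcal P^{-1}$. In both cases $Y=\mathcal Fg$, and $\mathcal F+\mathcal F^\top<0$ by (9). A partition of unity preserves these two properties. ∎

### B. Discussion

**R3.** For $r=m$ and $Z=x_a$, the signal $w$ is a multiple of the coordinate $x_a-x_c$ used in [1].

**R4.** Under Assumptions 1 and 2, system (3) is the velocity feedback $\dot x_a=K(x,\dot x_u)$, where
$$
K(x,v)=k(x,\vartheta(x,v)).
$$
Take $Z=x$ and $C=[I\ \ 0]$, and let $\Gamma$ be $K$ evaluated at a saturated copy of the last $s$ components of $w$. Then (5) equals (3), and (6) is an explicit IAC of order $n$.

**R5.** For $r=m+1$ the projection $\Pi$ has rank one. At each point, (5) can then use a nonlinear function of only one linear combination of the velocities. Moreover, $[A\ \ B]$ has to be a Jacobian. The next section overcomes both restrictions.

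## V. Main results

### A. Sufficiency of $m+1$ states

**Proposition 2.** Consider (1) with admissible disturbances, and let Assumption 1 hold.

(i) Under Assumption 2, the problem is solved by an IAC (6) of order $m+1$, and the closed loop is a pH system.

(ii) The problem is solvable by an IAC of some order if and only if there are $\nu\ge0$ and maps $k,k_c$ such that
$$
\dot x_a=k(x,\eta,\theta),\quad\dot\eta=k_c(x,\eta,\theta),\quad\dot x_u=f(x,\theta),\qquad\eta\in\mathbb R^\nu,
$$
has a regulating equilibrium for every $\theta\in\Theta$. Order $m+2\nu+1$ then suffices.

We use Gromov's convex integration theorem [19]. For a set $\mathcal R\subset\mathbb R^n\times\mathbb R^{r\times n}$, a *slice* consists of the matrices $T$ with $(x,T)\in\mathcal R$, where $x$ and the restriction of $T$ to a hyperplane are fixed. The set $\mathcal R$ is *ample* if the convex hull of each connected component of each slice is the whole affine space of matrices with that restriction.

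> **Gromov's theorem.** Let $\mathcal R$ be open and ample, and let $\Omega\subset\mathbb R^n$ be closed. Let $T_0$ and $Z_0$ be smooth, with $(x,T_0(x))\in\mathcal R$ for all $x$ and $T_0=DZ_0$ near $\Omega$. Then there is a smooth $Z$ with $(x,DZ(x))\in\mathcal R$ for all $x$ and $Z=Z_0$ near $\Omega$.

This form follows by applying [20, Theorem 1.1] to an increasing sequence of closed balls, each time relative to $\Omega$ and the preceding ball.

*Proof of Proposition 2.* For (i), take $V$ and $L$ from Lemma 1 for (3). Expand the map $K$ of R4 as
$$
K(x,v)=K_0(x)+K_1(x)v+\sum_{j,l}v_jv_lK_{jl}(x,v),
$$
and define the positive continuous functions
$$
\varepsilon=\frac1{4L^2},\qquad\delta=\frac{\varepsilon}{2(1+|K_1|)}.
$$

*Step 1: terms that each use one velocity.* Cover $\mathbb R^n$ by a locally finite family of balls, on each of which $K_1$ is within $\delta$ of a constant matrix. On each ball, approximate the $K_{jl}$ by polynomials, uniformly over the bounded set of velocities $f(x,\theta)$. Patch the approximations with a partition of unity.

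Every monomial of degree $e$ in $v$ is a linear combination of $e$-th powers of linear forms. We therefore obtain maps $g_i:\mathbb R^n\to\mathbb R^m$, vectors $\ell_i\in\mathbb R^s$ and integers $e_i\ge2$, for $i=1,2,\dots$, such that
$$
\Big|k-K_0-K_1f-\sum_ig_i\,(\ell_i^\top f)^{e_i}\Big|\le\varepsilon|f|\quad\text{on }\mathbb R^n\times\Theta.\tag{10}
$$
The supports $S_i$ of the $g_i$ are compact and form a locally finite family. On $S_i$ we have $|K_1-\bar K_i|<\delta$ for a constant matrix $\bar K_i$.

*Step 2: separating the terms.* Write $j\sim i$ if $S_j\cap S_i\ne\emptyset$. Each index has finitely many neighbours. Let $\varphi$ be smooth and $1$-periodic, with mean one, values in $[0,3]$ and support in $(0,\frac12)+\mathbb Z$. For phases $\tau_i(x_u)$ to be chosen, set
$$
\pi_i=\varphi(\tau_i)\prod_{j<i,\ j\sim i}\varphi(\tau_j+\tfrac12).
$$
If $n_i$ is the number of factors, then $0\le\pi_i\le3^{n_i}$ for any choice of phases. The compact sets $\Omega_i=S_i\cap\operatorname{supp}\pi_i$ are pairwise disjoint, because $\varphi$ and $\varphi(\cdot+\frac12)$ have disjoint supports.

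We claim that the phases can be chosen so that $\bar x(\theta)$ is a regulating equilibrium of
$$
\dot x_a=K_0+(K_1+E)f+\sum_i\pi_ig_i\,(\ell_i^\top f)^{e_i},\qquad\dot x_u=f\tag{11}
$$
for every $\theta\in\Theta$ and **every** smooth matrix $E(x)$ with $|E|\le\varepsilon$.

The point $\bar x$ is an equilibrium, since $f=0$ and $K_0=k=0$ there. By (10) and Lemma 1,
$$
\dot V\le-\tfrac12|\tilde x|^2+\sum_i(\pi_i-1)a_i,\qquad a_i=\nabla_{x_a}^\top V\,g_i\,(\ell_i^\top f)^{e_i}.\tag{12}
$$
Only finitely many $S_i$ meet a bounded neighbourhood of $\bar x(\Theta)$, and each $a_i$ is $O(|\tilde x|^3)$. Hence there is $c>0$, independent of $\theta$, $E$ and the phases, such that
$$
\dot V\le-\tfrac14|\tilde x|^2\quad\text{on }\{V\le c\}.\tag{13}
$$

Fix $c'>0$ such that $\frac12|\tilde x|^2\ge2c'$ whenever $V\ge c$. We shall arrange that
$$
\Big|\int_{\mathcal I}(\pi_i-1)a_i\,dt\Big|\le2^{-i}c'\tag{14}
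$$
for every $i$, along every solution of (11), and on every compact time interval $\mathcal I$ of length at most one.

Order the factors of $\pi_i$ by their indices and telescope. Then $(\pi_i-1)a_i$ is a sum of $n_i$ terms. The term with index $j$ is $a\,q(\tau_j)$, where $q$ is $\varphi-1$ or $\varphi(\cdot+\frac12)-1$, and $a$ is $a_i$ times the factors with indices below $j$. Each $j$ occurs for only finitely many $i$.

Suppose that $\tau_1,\dots,\tau_{j-1}$ have been chosen. On the unit neighbourhood of $S_i$, both $\dot x$ and $\ddot x_u=D_xf\,\dot x$ have bounds independent of $\theta$, $E$ and all the phases. The function $a$ is supported in $S_i$ and is bounded by a multiple of $|f|=|\dot x_u|$. Thus the pair $(x_u,a)$ satisfies the hypotheses of Lemma 3 in the Appendix, with a constant that does not depend on $\tau_j,\tau_{j+1},\dots$

By that lemma, we can choose $\tau_j$ so that each of the finitely many integrals with index $j$ is at most $2^{-i}c'/n_i$ in modulus. Induction on $j$ gives (14).

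By (12) and (14), $V$ increases by at most $c'$ on any interval of length at most one, so solutions exist for all positive times. It decreases by at least $c'$ on any unit interval spent in $\{V\ge c\}$. Every solution therefore enters $\{V\le c\}$, and (13) proves the claim.

*Step 3: construction of $Z$.* Put
$$
\kappa=[I\ \ -K_1]\in\mathbb R^{m\times n},\qquad C_0=[I\ \ 0]\in\mathbb R^{m\times(m+1)}.
$$
Let $\mathcal R$ be the set of $(x,T)\in\mathbb R^n\times\mathbb R^{(m+1)\times n}$ for which some matrix $C$ satisfies
$$
|C-C_0|<1,\qquad|CT-\kappa(x)|<\delta(x).\tag{15}
$$
This set is open.

To see that it is ample, fix $x$, the restriction of $T$ to a hyperplane, and a vector $v_0$ transverse to that hyperplane. Parametrise the slice by $y=Tv_0\in\mathbb R^{m+1}$. The matrix $CT$ is a linear function of the pair $(C,z)$, where $z=Cy$. So (15) defines an open convex set $\mathcal D$ of such pairs, and the slice is
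$$
\bigcup_{(C,z)\in\mathcal D}\{y:\ Cy=z\}.
$$

Suppose that $\mathcal D$ is nonempty. Each $C$ is surjective, because $|C-C_0|<1$. Each member of the union is thus a line through $C^\top(CC^\top)^{-1}z$, a point that depends continuously on $(C,z)$. Hence the slice is connected.

The directions of these lines are the kernels of an open set of matrices, and they span $\mathbb R^{m+1}$. The slice therefore lies in no half-space, and its convex hull is $\mathbb R^{m+1}$. This proves ampleness.

Now let $\Omega=\bigcup_i\Omega_i$, which is closed, and define
$$
Z_i(x)=\operatorname{col}(x_a-\bar K_ix_u,\ \ell_i^\top x_u).
$$
Choose cut-offs $0\le\chi_i\le1$ that equal one near $\Omega_i$ and have disjoint, locally finite supports inside $\{|K_1-\bar K_i|<\delta\}$. Set
$$
Z_0=\sum_i\chi_iZ_i,\qquad T_0=\Big(1-\sum_i\chi_i\Big)\operatorname{col}(\kappa,0)+\sum_i\chi_iDZ_i .
$$
Then $T_0$ satisfies (15) with $C=C_0$, and $T_0=DZ_0$ near $\Omega$. Gromov's theorem gives $Z:\mathbb R^n\to\mathbb R^{m+1}$ with $(x,DZ)\in\mathcal R$ everywhere and $Z=Z_i$ near $\Omega_i$.

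*Step 4: the controller.* Condition (15) is open in $x$ and convex in $C$. A partition of unity therefore gives a smooth $C_1(x)$ that satisfies it for $T=DZ$ and equals $C_0$ on $\Omega$. Write
$$
C_1A=I+\Delta_1,\qquad C_1B=-K_1+\Delta_2,\qquad|\Delta_1|,|\Delta_2|<\delta\le\tfrac18.
$$
Put $C=(I+\Delta_1)^{-1}C_1$. Then $CA=I$ and $-CB=K_1+E$, where
$$
|E|=|(I+\Delta_1)^{-1}(\Delta_1K_1+\Delta_2)|\le2\delta(1+|K_1|)=\varepsilon.
$$

On $\Omega_i$ we have $A=C_0^\top$ and $C=C_0$, so the last component of $\Pi Bf$ equals $\ell_i^\top f$. Let $\lambda_i$ be a compactly supported smooth function that equals $t^{e_i}$ at every value $t$ of $\ell_i^\top f$ on $S_i\times\Theta$. Define
$$
\Gamma(x,w)=K_0+\sum_i\pi_ig_i\,\lambda_i(w_{m+1}).
$$
With these data the reduced system (5) is exactly (11). Step 2 and Proposition 1 prove (i).

For necessity in (ii), take the closed loop of the IAC with $d_a=0$ and $\eta=x_c$. For sufficiency, append the equation $\dot\eta=u_\eta$ to the plant and apply (i) with $m+\nu$ inputs. Together with $\eta$, the controller has $m+2\nu+1$ states. ∎

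**R6.** Suppose that the admissible disturbances include an open set of constant vectors $d\in\mathbb R^n$. For such a $d$, local regulation survives every sufficiently $C^1$-small perturbation $\Delta(x)$ of the plant. Indeed, the LES equilibrium persists, say with plant state $x'$. It is also an equilibrium of the nominal closed loop under the constant disturbance $d-\Delta(x')$, so $h(x')=0$.

### B. Insufficiency of $m$ states

**Lemma 2.** Let $\Sigma\subset\Theta$ be a compact $m$-dimensional manifold without boundary. Suppose that, for $\theta\in\Sigma$, the equations $f=0$ and $h=0$ have a unique solution $\bar x(\theta)$. Suppose also that $\bar x$ is an immersion of $\Sigma$ and that
$$
\operatorname{col}\big(0,\ D_\theta f(\bar x,\theta)\,v\big)=-D\bar x(\theta)\,v\tag{16}
$$
for all $v$ tangent to $\Sigma$. Then, even with $d_a=0$, no $C^1$ controller (4) of order $r\le m$ gives a GAS equilibrium with $h=0$ for every $\theta\in\Sigma$.

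*Proof.* Suppose that one does, and write the equilibrium as $(\bar x(\theta),\bar x_c(\theta))$. An asymptotically stable equilibrium has index $\pm1$ [21, Theorem 52.1], so it persists under small changes of $\theta$. By uniqueness, $\bar x_c$ is continuous.

Let $G(\theta,x_c)$ be the closed-loop vector field at $(\bar x(\theta),x_c)$, and let $\mathcal A$ be the closed-loop Jacobian at the equilibrium. There, (16) gives
$$
D_\theta G\,v=(\mathcal A-I)\operatorname{col}(D\bar x\,v,0).
$$
Stability excludes the eigenvalue $1$, so $D_\theta G$ is injective. Consequently $G(\cdot,x_c)$ is injective on a fixed neighbourhood of $\theta$ for all $x_c$ near $\bar x_c(\theta)$.

Since $G(\theta,\bar x_c(\theta))=0$ on $\Sigma$, the map $\bar x_c:\Sigma\to\mathbb R^r\subset\mathbb R^m$ is locally injective. By invariance of domain its image is open in $\mathbb R^m$. The image is also compact and nonempty, which is impossible. ∎

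**Proposition 3.** For every $m\ge1$ there is a system (1), with $n=3m$, $h=y_u$ and constant unmatched disturbance $d_u=\theta$ in a compact set $\Theta$, such that:

(i) the unperturbed system with $u=0$ is GAS;

(ii) Assumptions 1 and 2 hold;

(iii) no $C^1$ controller of order at most $m$ gives a GAS equilibrium with $y_u=0$ for every $\theta\in\Theta$, even when $d_a=0$.

The proof is given in Subsection VII-A.

### C. The case of unbounded constant disturbances

For constant additive disturbances, the known bound can be dropped if the order is allowed to be $n_\theta$. We use a disturbance observer of the type in [14], with a gain that grows fast enough to prevent escape.

**Proposition 4.** Let $\operatorname{col}(d_a,d_u)=P\theta$, where $P$ is constant with orthonormal columns. If a smooth law $u=k(x,\theta)$ gives a regulating equilibrium for every $\theta\in\mathbb R^{n_\theta}$, then so does an IAC of order $n_\theta$.

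*Proof.* Write the plant as $\dot x=X_0(x,u)-P\theta$, and set
$$
u=k(x,\hat\theta),\qquad\hat\theta=x_c-P^\top\nabla\Phi,\qquad\dot x_c=P^\top\nabla^2\Phi\,(X_0-P\hat\theta).
$$
The error $\tilde\theta=\hat\theta-\theta$ satisfies $\dot{\tilde\theta}=-P^\top\nabla^2\Phi\,P\,\tilde\theta$.

For each integer $j\ge1$, apply Lemma 1 on $\{|\theta|\le j\}$. It gives $\delta_j\in(0,1)$ such that solutions starting in $|x|\le j+1$ stay bounded if $|\tilde\theta|\le\delta_j$ throughout. Let $M_j>0$ bound $|\dot x|$ for $|x|\le j+1$ and $|\theta|,|\tilde\theta|\le j$. Take for $\Phi$ a convex, increasing function of $|x|^2$ such that $\nabla^2\Phi\ge I$ everywhere and
$$
\nabla^2\Phi\ge M_j\ln(j/\delta_j)\,I\quad\text{for }j\le|x|\le j+1.
$$

An unbounded solution would cross such a shell with $j\ge\max\{|\theta|,|\tilde\theta(0)|,|x(0)|\}$. The crossing takes time at least $1/M_j$, after which $|\tilde\theta|\le\delta_j$. This is a contradiction.

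Thus all solutions are bounded and $\tilde\theta\to0$ exponentially. Lemma 1 then gives $x\to\bar x(\theta)$. The linearisation in $(x,\tilde\theta)$ is block triangular and Hurwitz. ∎

## VI. Application to mechanical systems

Consider
$$
\dot q=\nabla_p\mathcal H,\qquad\dot p=-\nabla_q\mathcal H-R_d(q)\nabla_p\mathcal H+\operatorname{col}(u-d_a,-\theta),
$$
where $q=(q_a,q_u)$, $q_a\in\mathbb R^m$, and $\mathcal H=\frac12p^\top M^{-1}(q)p+\mathcal V(q)$ with $M>0$. An unknown constant force acts on every unactuated coordinate.

**Proposition 5.** Suppose that $\nabla^2_{q_u}\mathcal V\ge cI$ for some $c>0$, that $R_d\ge0$, and that the unactuated block of $R_d$ is positive definite. Let $\bar q(\theta)$ be a smooth map with $\nabla_{q_u}\mathcal V(\bar q)=-\theta$ and $h(\bar q)=0$ for $\theta\in\Theta$. Then an IAC of order $m+1$ solves the problem for the output $h(q)$.

*Proof.* Take $x_a=p_a$. Assumption 1 holds by R1. Define
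$$
\Phi_\theta(q_a)=\tfrac12|q_a-\bar q_a(\theta)|^2-\min_{q_u}\,(\mathcal V+\theta^\top q_u),
$$
which is smooth by strong convexity. The law $u=d_a-\nabla\Phi_\theta-\dot q_a$ produces positive definite damping and the potential $\mathcal V+\theta^\top q_u+\Phi_\theta$. This potential is proper, and its only critical point is a nondegenerate minimum at $\bar q$. LaSalle's principle, applied to the system and to its linearisation, verifies Assumption 2. The result follows from Proposition 2. ∎

The output need not be collocated with the actuators. With one motor, two controller states suffice for any finite number of elastic coordinates and bounded constant loads.

## VII. Examples

### A. A forced oscillator that needs two controller states

Let $m=1$ and $x_u=\xi\in\mathbb C\cong\mathbb R^2$. A dot between vectors denotes the real inner product. Take
$$
\mathcal H=\tfrac12\big(x_a-\tfrac12|\xi|^2\big)^2+\tfrac12|\xi|^2,
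$$
so that $y_a=\nabla_{x_a}\mathcal H=x_a-\frac12|\xi|^2$ and $y_u=(1-y_a)\xi$.

Put $\varpi=|\xi|^2-1$. Let $-J_{au}^\top=(1+i\varpi)\xi$, let $J_{uu}$ be multiplication by $i\varpi$, and let $R=\operatorname{diag}(1,0,0)$. With $d_a=0$, system (1) becomes
$$
\dot x_a=-y_a-(1-y_a)|\xi|^2+u,\qquad\dot\xi=(y_a+i\varpi)\xi-\theta.\tag{17}
$$
The forcing has unit amplitude and unknown phase, so $\Theta=\{|\theta|=1\}$.

*Proof of Proposition 3.* We treat $m=1$ first.

*Claim (i).* For $u=0$ and $\theta=0$ we have $\dot{\mathcal H}=-y_a^2$. If $y_a\equiv0$, then $0=\dot y_a=-|\xi|^2$. Since $\mathcal H$ is proper, LaSalle's principle applies.

*Claim (iii).* Let $|\theta|=1$. The equations $\dot\xi=0$ and $y_u=0$ force $y_a=1$ and $|\xi|^2(1+\varpi^2)=1$. The function $t(1+(t-1)^2)$ is strictly increasing, so $|\xi|=1$ and
$$
\bar x(\theta)=(\tfrac32,\theta).
$$
This map satisfies (16), and Lemma 2 applies.

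*Claim (ii).* Assumption 1 holds by R1. For Assumption 2 it is enough to find a law $k_1(x_a,\xi)$ for $\theta=1$. By rotational symmetry, $k(x,\theta)=k_1(x_a,\theta^*\xi)$ then works on all of $\Theta$, where $\theta^*$ is the complex conjugate.

Write $\xi=\rho e^{i\beta}$ and
$$
U=\tfrac14\rho^4-\tfrac12\rho^2+\rho\sin\beta,\qquad\text{so that}\qquad\dot\xi=y_a\xi+i\nabla U.
$$
Solving $\nabla U=\varpi\xi+i=0$ shows that the only critical point of $U$ is its global minimum. We shall move this minimum to $\xi=1$.

The set $\mathcal O=\{U<-\frac18\}$ contains $\xi=1$, and it avoids the origin and the ray $\beta=\pi/2$. On each ray, $\partial_\rho U=\rho^3-\rho+\sin\beta$ is strictly convex and $U(0)=0$. Hence, on a ray that meets $\mathcal O$, the only zero of $\partial_\rho U$ in $\mathcal O$ is a nondegenerate minimum $\rho_*(\beta)$.

These rays form an open interval $\mathcal B\subset(-\frac{3\pi}2,\frac\pi2)$ that contains $0$ and is symmetric about $-\pi/2$. The minimum value $\mu(\beta)$ satisfies $\mu'=\rho_*\cos\beta$, so it decreases near the left end of $\mathcal B$ and increases near the right end. We can therefore choose a smooth $\mu_d\le\mu$ that equals $\mu$ near both ends and whose only critical point is a nondegenerate minimum at $0$.

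Let $\chi$ be smooth and nondecreasing, negative on $(-\infty,-\frac18)$ and zero elsewhere. Put $c=(\mu_d-\mu)/\chi(\mu)\ge0$, extended by zero outside $\mathcal B$, and define
$$
U_d=U+\chi(U)\,c(\beta),\qquad\Lambda=1+\chi'(U)\,c\ge1.
$$
The function $U_d$ is smooth and proper, and
$$
\nabla U_d=\Lambda\nabla U+\chi(U)\,c'\,i\xi/\rho^2.
$$

Outside $\mathcal O$ we have $\nabla U_d=\nabla U\ne0$. Inside, $\partial_\rho U_d=\Lambda\,\partial_\rho U$ vanishes only on $\rho=\rho_*(\beta)$, where $U_d=\mu_d$. Thus the only critical point of $U_d$ is a nondegenerate minimum at $\xi=1$.

Set
$$
\alpha=-\frac{\chi(U)\,c'}{\Lambda\rho^2}-\xi\cdot\nabla U_d,\qquad z=y_a-\alpha,\qquad k_1=(\xi+\nabla\alpha)\cdot f-z .
$$
The first term of $\alpha$ vanishes near the origin, so $k_1$ is smooth. With $\dot x_a=k_1$ we obtain
$$
\dot z=-z,\qquad\dot\xi=\Lambda^{-1}i\nabla U_d+(z-\xi\cdot\nabla U_d)\,\xi,
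$$
and hence
$$
\tfrac{d}{dt}\big(U_d+\tfrac12z^2\big)\le-\tfrac12\big[(\xi\cdot\nabla U_d)^2+z^2\big].
$$

A nonconstant solution on which the right side vanishes would run around a regular closed level curve of $U_d$. At the point of that curve farthest from the origin, $\nabla U_d$ is parallel to $\xi$, so $\xi\cdot\nabla U_d\ne0$. This contradiction and LaSalle's principle give GAS.

The linearisation is block triangular. Its $\xi$-block is
$$
\begin{bmatrix}-1&-\Lambda^{-1}\\ \Lambda^{-1}&0\end{bmatrix}\nabla^2U_d,
$$
which has negative trace and positive determinant. The equilibrium is therefore LES. At $\xi=1$, (17) gives $y_a=1$, so $y_u=0$. This proves (ii).

For general $m$, take $m$ uncoupled copies of (17), with $\Theta$ the $m$-torus. Claims (i) and (ii) hold copy by copy. Claim (iii) is Lemma 2 with $\Sigma=\Theta$, which allows the controller to couple the copies. ∎

### B. A convex parameter set

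The obstruction also occurs for convex $\Theta$, at least with state-dependent disturbances. Let $\Theta$ be the closed unit disc, $x_u=(\xi,\eta)\in\mathbb R^4$, $h=x_a$, and
$$
f=\operatorname{col}\big(OA_{|\theta|}O^\top(\xi-\theta)+OB_{|\theta|}x_a,\ \ 2\xi-\eta-\theta\big),
$$
where $O$ is rotation by $\arg\theta$. Here $(A_t,B_t)$ is a smooth path of stabilisable pairs with $A_t$ invertible. It equals $(-I,0)$ near $t=0$ and $(\operatorname{diag}(2,1),\operatorname{col}(1,1))$ for $t\ge1$.

To construct the path, start from the latter pair. Use feedback to move its characteristic polynomial linearly from $\lambda^2-3\lambda+2$ to $\lambda^2+3\lambda+2$. Then interpolate linearly to $(-I,0)$ and reparametrise smoothly.

The equation for $\eta$ verifies Assumption 1. The stabilising Riccati feedback depends smoothly on $\theta$ and verifies Assumption 2. The only solution of $f=0$ and $h=0$ is $\bar x=(0,\theta,\theta)$. On the unit circle, the tangent vector is an eigenvector of $OA_1O^\top$ with eigenvalue one, so (16) holds. By Lemma 2, one controller state is again insufficient.

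## VIII. Conclusion

Under Assumptions 1 and 2, with known bounds on the disturbances, global integral action needs $m+1$ states in the worst case. This is one more than in the linear theory. Under Assumption 1 and the same bounds, an IAC exists exactly when a smooth controller that measures the disturbances exists.

The controller of order $m+1$ has high gains and rapidly varying coefficients, and we make no claim about its sensitivity to noise. The controllers of R4 and Proposition 4 are simpler to construct. Whether $m+1$ states suffice without a known bound on the disturbances remains open.

## Appendix

**Lemma 3.** Let $\psi(\xi)=\sum_{l=1}^s2^l\cos(2\pi\xi_l)$, let $q$ be smooth and $1$-periodic with mean zero, and let $M\ge1$. On an interval $\mathcal I$ of length at most one, consider a $C^2$ curve $\xi$ in $\mathbb R^s$ and a $C^1$ function $a$ such that
$$
|a|\le M\min\{1,|\dot\xi|\},\qquad|\dot a|\le M.
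$$
Suppose also that $|\dot\xi|,|\ddot\xi|\le M$ at all times within $1/M$ of $\{a\ne0\}$. Then, for $\tau(\xi)=N\psi(N\xi)$,
$$
\int_{\mathcal I}a\,q(\tau(\xi))\,dt\to0\quad\text{as }N\to\infty,
$$
uniformly in $\mathcal I$, $\xi$ and $a$.

*Proof.* Divide $\mathcal I$ into intervals of length $1/N$, discard the remainder, and replace $a$ on each interval by its value at the left endpoint $t_0$. The total error is $O(1/N)$.

Fix $\epsilon>0$. The intervals with $|\dot\xi(t_0)|<\epsilon$ contribute at most $M\epsilon\max|q|$ in total. On any other interval with $a(t_0)\ne0$, put $c(t)=N\xi(t_0+t/N)$ for $t\in[0,1]$. If $N\ge M$, then
$$
\epsilon\le|\dot c(0)|\le M,\qquad|\ddot c|\le M/N.
$$
As $\epsilon$ is arbitrary, it suffices to show that $\int_0^1q(N\psi(c))\,dt\to0$ uniformly over such curves.

Suppose not, and take a sequence with $N\to\infty$ along which the integrals stay away from zero. After integer translations and passage to a subsequence, the curves converge in $C^2$ to a line $c_0+tv$ with $v\ne0$.

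The function $\psi(c_0+tv)$ is not constant. Indeed, among the terms that share a nonzero frequency $|v_l|$, the one with the largest $l$ has an amplitude greater than the sum of the others. By analyticity, its derivative has finitely many zeros in $[0,1]$.

Remove intervals of arbitrarily small total length around these zeros. On the rest, $\frac{d}{dt}\psi(c)$ is eventually bounded away from zero and its derivative is bounded. Integration by parts against a periodic primitive of $q$ bounds the integral there by $O(1/N)$. The integrals therefore tend to zero, a contradiction. ∎
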